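\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\UCL}{\operatorname{UCL}}
\newcommand{\LCL}{\operatorname{LCL}}
\newcommand{\ve}{\varepsilon}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\trunc}[1]{\lfloor #1 \rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
\Large A BROWNIAN APPROXIMATION WITH BOUNDED ERROR\\
FOR THE RUN LENGTH OF THE BINARY CONTROL CHART
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The binary control chart counts the successes among the last $M$ observations and signals when this count leaves its control limits. Rafaj\l owicz and Steland proved that the run length of the truncated one-sided chart, suitably normed, converges in distribution, both in control and under small jumps. This determines the run length up to an error $o(M)$. For the sign chart, whose in-control success probability is $1/2$, we reduce the error to $O(1)$. After the control limits are rounded outwards to integers, the run length can be coupled with its Brownian counterpart so that the mean absolute difference is bounded uniformly in $M$. Without rounding, the error is in general of exact order $\sqrt M$. The result needs no truncation. It covers the two-sided chart, several change-points at arbitrary locations, and charts with commensurable buffers used together or in succession. For every in-control probability we obtain the optimal rate for the distribution function, with a bound that decays exponentially in time.
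\end{abstract}

\section{Introduction}

Control charts based on moving sums are easy to run but hard to analyze, because a moving sum is not a Markov process. Rafaj\l owicz and Steland \cite{RS} proposed such a chart for the signs of the observations in order to detect very small shifts. Their main result, Theorem~3.1 of \cite{RS}, gives weak convergence of the control statistic and of the normed stopping time of a truncated one-sided chart. It provides no rate. Nor does it cover the average run length (ARL) of the untruncated two-sided chart, by which the procedure is designed.

The one-sided problem has also been studied in the theory of scan statistics. Naus \cite{Naus} gave exact determinantal formulas whose complexity grows with the horizon, and Glaz and Naus \cite{GN} gave bounds. The corresponding Gaussian formulas are due to Slepian \cite{Sl61} and Shepp \cite{Shepp}. Approximations with error bounds, designed for high control limits, are found in \cite{AGW,Haiman,FS}. For the fixed standardized limits considered here, strong approximation \cite{KMT} yields an error $O(M^{-1/2}\log M)$ for the distribution function over a bounded number of windows of length $M$. For cumulative sums one can go beyond the order $M^{-1/2}$ by corrected diffusion approximations, see \cite{Sieg,SY} and, recently, \cite{DTW}. Noonan and Zhigljavsky \cite{NZ} adapted this correction to moving sums of normal variables and confirmed its accuracy by simulation. We know of no proved error bound of smaller order than $M^{-1/2}$ for a Brownian approximation to the whole run length distribution of a moving sum.

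In this paper we prove such a bound for the binary chart. For the sign chart the distribution function is approximated with error $O(M^{-1})$ at times of order $M$ or larger. The ARL, which is of order $M$, is approximated up to a bounded number of observations. We also show that the rates for the distribution function are optimal, and we determine the error of the uncorrected limit law of \cite{RS}.

The proof builds on several known ideas. Cutting the path into blocks and viewing them as the coordinates of one process in a polyhedron goes back to \cite{Shepp,Naus}. The benefit of placing a barrier on the lattice is familiar from binomial option pricing \cite{BL,LP}. Using a Brownian solution as an approximate martingale for a random walk is a standard device, see e.g.\ \cite{DW}. Three difficulties remain. For the two-sided chart the polyhedron has obtuse edges, so that the determinantal formulas fail and the heat kernel is singular. Its dimension grows with the horizon. Finally, the change-points and the horizon may cut off arbitrarily short pieces of a block.

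Section~\ref{Model} introduces the model and the corrected limit. The results are stated in Section~\ref{Results}, and their use in chart design is discussed in Section~\ref{Design}. Proofs are given in the appendix.

\section{Statistical model and a corrected limit}\label{Model}

\subsection{Change-point model}

Fix $p_0\in(0,1)$ and an integer $K\ge1$, and put $\sigma^2=p_0(1-p_0)$. For a buffer length $M$, let $Z_i$, $i\ge -KM$, be $\{0,1\}$-valued variables adapted to a filtration $\{\mathcal F_i\}$. Negative indices refer to pre-run data. As in \cite{RS}, we assume that
\begin{equation}\label{MD}
 \E(Z_i\mid\mathcal F_{i-1})=\mu_i
\end{equation}
for non-random numbers $\mu_i$, which may depend on $M$.

\medskip\noindent
{\bf Assumption (C):} $|\mu_i-p_0|\le K/\sqrt M$ for all $i$, and there are at most $K$ {\em change-points}, i.e., indices with $\mu_i\ne\mu_{i-1}$.

\begin{example}
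The {\em sign chart} uses $Z_i=\eins(Y_i\ge0)$, where $Y_i=m\eins(i\ge q)+\ve_i$ and the errors are i.i.d.\ with a bounded symmetric density. Here $p_0=1/2$, and (C) holds for jumps $m=O(M^{-1/2})$ of either sign at any time $q$.
\end{example}

\begin{remark}
Condition \eqref{MD} allows the underlying observations to be dependent. The $Z_i$ themselves, however, are independent, because the conditional law of a binary variable is determined by its conditional mean.
\end{remark}

\subsection{The binary chart and its weak limit}

The chart monitors $J_n=\sum_{i=n-M}^{n-1}Z_i$. It signals when $J_n$ is larger than $\UCL=Mp_0+k\sigma\sqrt M$ or smaller than $\LCL=Mp_0-k\sigma\sqrt M$. Its run length is therefore
\begin{equation}\label{defS}
 S=\min\{n\ge0: J_n\notin(l,u)\},\qquad u=\trunc{\UCL}+1,\quad l=\lceil\LCL\rceil-1 .
\end{equation}
For the one-sided chart we put $l=-\infty$.

Let $B$ be a two-sided standard Brownian motion, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. In \cite{RS} monitoring ends at a time $N$, and the buffer length at time $Nt$ is asymptotically $N\bar M(t)$. The one-sided stopping time, divided by $N$, converges in law to the first time at which $B(t)-B(t-\bar M(t))$ plus a non-negative drift exceeds $k\bar M(t)^{1/2}$.

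\begin{remark}\label{degenerate}
This limit is degenerate if the strategy $\bar M$ is continuous and non-decreasing with $\bar M(0)=0<\bar M(1)$. Indeed, let $t_0=\max\{t:\bar M(t)=0\}$ and $t_j\downarrow t_0$. The event that the limit is exceeded at infinitely many $t_j$, even without drift, has probability at least $1-\Phi(k)$. It belongs to the germ $\sigma$-field of the increments of $B$ around $t_0$, so it has probability one by Blumenthal's law. Hence the limiting stopping time equals $t_0$. Among the examples of \cite{RS}, only the buffer of fixed length has a non-degenerate limit. We treat that case first and turn to step functions afterwards.
\end{remark}

\subsection{The corrected limit}

Put $G(t)=\int_0^t\mu_{\trunc s}\,ds+\sigma B(t)$ and
\begin{equation}\label{defT}
 T=\inf\{t\ge0: G(t)-G(t-M)\notin(l,u)\}.
\end{equation}
By Brownian scaling, $T/M$ is distributed as
\begin{equation}\label{deftau}
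 \tau=\inf\{t\ge0: B(t)-B(t-1)+\delta(t)\notin(k_-,k_+)\},
\end{equation}
where
\[
 k_+=\frac{u-Mp_0}{\sigma\sqrt M},\qquad k_-=\frac{l-Mp_0}{\sigma\sqrt M},\qquad
 \delta(t)=\frac1{\sigma\sqrt M}\int_{M(t-1)}^{Mt}(\mu_{\trunc s}-p_0)\,ds .
\]
For the one-sided chart this is the limit law of \cite{RS}, up to the origin and unit of time, with $k$ replaced by $k_+$.

\section{Asymptotic results}\label{Results}

We allow arbitrary integer limits, subject to the following condition.

\medskip\noindent
{\bf Assumption (L):} $u\in\Z$ and $l\in\Z\cup\{-\infty\}$ satisfy $u\le Mp_0+K\sqrt M$ and $u-l\ge\sqrt M/K$.

\medskip\noindent
For fixed $k>0$ the limits in \eqref{defS} satisfy (L) if $K$ is large enough. Our main result is the following.

\begin{theorem}\label{main}
There are constants $C,c,M_0>0$, depending only on $p_0$ and $K$, such that the following holds under (C) and (L) for all $M\ge M_0$.
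\begin{itemize}
\item[(i)] For every integer $n\ge0$,
\begin{equation}\label{mainbound}
 |\PP(S>n)-\PP(T>n)|\le C\,\frac{M^{-1/2}+|1-2p_0|}{\sqrt{n+1}}\;e^{-cn/M}.
\end{equation}
\item[(ii)] $S$ and $T$ can be defined on one probability space so that
\[
 \E|S-T|\le C\bigl(1+|1-2p_0|\sqrt M\bigr).
\]
Moreover, $|\E(S/M)^\alpha-\E\tau^\alpha|\le C_\alpha(M^{-1}+|1-2p_0|M^{-1/2})$ for every $\alpha\ge1$.
\end{itemize}
In particular, if $p_0=1/2$, then $\E S=M\,\E\tau+O(1)$, both in control and out of control.
\end{theorem}

The theorem extends to varying buffer lengths and to several charts run simultaneously. A {\em scheme} consists of a set $\mathcal R\subset\{1,\dots,K\}$ and, for each $r\in\mathcal R$, a chart with buffer length $rM$ and limits $l_r\in\Z\cup\{-\infty\}$, $u_r\in\Z$. Chart $r$ is active during a period $I_r=[a_r,b_r]$ with integer end points, where $b_r=\infty$ is allowed. Now $S$ is the first integer $n$ such that $n\in I_r$ and $\sum_{i=n-rM}^{n-1}Z_i\notin(l_r,u_r)$ for some $r$. The time $T$ is defined in the same way from $G(t)-G(t-rM)$, for real $t\in I_r$.

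\medskip\noindent
{\bf Assumption (S):} For all $r\in\mathcal R$ we have $0\le a_r\le KM$, $b_r-a_r\ge M/K$ and $u_r-l_r\ge\sqrt M/K$. For some $r_0\in\mathcal R$ we have $b_{r_0}=\infty$ and $u_{r_0}\le r_0Mp_0+K\sqrt M$.

\begin{theorem}\label{scheme}
Under (C) and (S), Theorem~\ref{main}(ii) holds for the scheme, with $\tau=T/M$. If $n>\min_ra_r$ differs from all $a_r$, then \eqref{mainbound} holds with $n+1$ replaced by $n-a(n)$, where $a(n)=\max\{a_r:a_r<n\}$.
\end{theorem}

Neither term in \eqref{mainbound} can be improved, and the correction of the limits cannot be omitted.

\begin{theorem}\label{sharp}
Consider the one-sided chart as $M\to\infty$.
\begin{itemize}
\item[(i)] If $\mu_i\equiv p_0$ and $u=\lceil Mp_0\rceil$, then
\[
 \PP(S>M)-\PP(T>M)=\frac{1-2p_0}{6\sigma\sqrt{2\pi M}}+O(M^{-1}).
\]
If in addition $p_0=1/2$ and $M$ is even, the difference equals $-1/(4\pi M)+O(M^{-2})$, and $\liminf\E|S-T|>0$ for all couplings.
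\item[(ii)] Assume (C), fix $k>0$, and let $u$ be given by \eqref{defS}. Define $T^\circ\le T$ by \eqref{defT} with $\UCL$ in place of $u$. Then, with positive constants depending also on $k$,
\[
 c\,(u-\UCL)\sqrt M\le\E(T-T^\circ)\le C\,(u-\UCL)\sqrt M .
\]
\end{itemize}
\end{theorem}

The time $T^\circ$ is the approximation of \cite{RS}. Thus, for a fixed buffer, their limit theorem holds without truncation and at the rate $M^{-1/2}$ in the $L^1$-Wasserstein distance. For the sign chart this rate is exact whenever $u-\UCL$ stays away from zero, whereas the corrected limit attains the rate $M^{-1}$.

\begin{remark}
The constants are not explicit. We do not treat limits with $k\to\infty$, or strategies that begin with a jump and then grow continuously.
\end{remark}

\section{Practical issues of control chart design}\label{Design}

By Theorem~\ref{main}, the in-control ARL of the two-sided sign chart is $M$ times a function of the single variable $k_+$, up to a bounded error. That function can be tabulated once for all buffer lengths. It was observed in \cite{RS} that the ARL is constant on intervals of values of $k$, and the left end point was recommended. The value to be inserted into the Brownian formula is the {\em right} end point $k_+$, which is larger by $2/\sqrt M$.

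Table~\ref{tab} illustrates the effect for the three designs with the highest limits in Table~1 of \cite{RS}. For this illustration only, $\E\tau$ is replaced by the rough high-level approximation $\Theta(k)=1/(2k\varphi(k))$, cf.\ \cite{Pick}, which is not suitable for the designs with lower limits.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
$M$ & $k$ & $k_+$ & $M\Theta(k)$ & $M\Theta(k_+)$ & ARL simulated in \cite{RS}\\ \hline
12 & 2.31 & 2.887 & 94 & 336 & 395\\
23 & 2.30 & 2.711 & 177 & 419 & 415\\
28 & 2.27 & 2.646 & 203 & 439 & 423\\ \hline
\end{tabular}
\caption{In-control ARL with nominal and with corrected limits.}\label{tab}
\end{table}

\appendix

\section{Proofs of the main results}

We write $p=p_0$ and
\[
 \Gamma=1+|1-2p|\sqrt M,\qquad \psi(\theta)=\theta^{-3/4}(1+\theta)^{-2}.
\]
The positive constants $A,C,c$ depend only on $p$ and $K$ and may change from line to line. Throughout, $M$ is sufficiently large.

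\subsection{Bridges in a polyhedron}

Let $d\ge2$ and $D=\{z\in\R^d:g_w(z)>0\text{ for all }w\}$. Each {\em wall} $w$ has a {\em gap function} $g_w(z)=h_w+z_i-z_j$ with $i\ne j$ and $h_w\in\Z$. We call $D$ {\em admissible} if each ordered pair $(i,j)$ occurs at most once, and if the constants of two opposite walls $(i,j)$ and $(j,i)$ add up to at least $\sqrt M/K$. We assume this from now on. Let $g(z)\le\rho(z)$ be the smallest and the second smallest gap of $z$, with $\rho=\infty$ if there is only one wall.

For $x,y\in D$ let $Q_t(x,y)$ be the probability that a Brownian bridge from $x$ to $y$, of duration $t$ and variance parameter $\sigma^2$, stays in $D$. It does not change if a multiple of $\eins=(1,\dots,1)$ is added to $x$ or to $y$. For integer points with $0\le y_j-x_j\le m$, the {\em lattice bridge} of duration $m$ has independent coordinates, the $j$th being uniform among the paths from $x_j$ to $y_j$ with steps $0$ and $1$. Let $\hat Q_m(x,y)$ be the probability that it stays in $D$. Put
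\[
 \Lambda=\Lambda_t(x,y)=d+|y-x-tp\eins|/\sqrt t .
\]
We write $a\lesssim b$ for $a\le C\Lambda^Ab$. All such estimates are thus polynomial in the dimension. Clearly,
\begin{equation}\label{gaps}
 |g_w(x)-g_w(y)|\le2\Lambda\sqrt t,
\end{equation}
so $1+g(x)/\sqrt t$ and $1+g(y)/\sqrt t$ are interchangeable in them. Time reversal replaces $(x,y,p)$ by $(y,x+t\eins,1-p)$ and preserves $Q,\hat Q,\Lambda,\sigma$ and $\Gamma$. Hence each estimate also holds with the roles of $x$ and $y$ exchanged.

\begin{lemma}\label{size}
For $x,y\in D$ we have
\begin{itemize}
\item[(a)] $1-Q_t(x,y)\lesssim(1+g(x)/\sqrt t)^{-7}$;
\item[(b)] $Q_t(x,y)\lesssim g(x)/\sqrt t$ and $\hat Q_m(x,y)\lesssim g(x)/\sqrt m$;
\item[(c)] $Q_t(x,y)\lesssim(\rho(x)/\sqrt t)^{5/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
The Brownian bridge hits the wall $w$ with probability $\exp(-g_w(x)g_w(y)/(\sigma^2t))$. Claim (a) is trivial if $g(x)\le4\Lambda\sqrt t$. Otherwise $g_w(y)\ge g_w(x)/2$ for all $w$, and we sum over the at most $d^2$ walls. The first part of (b) follows from $Q_t\le g_w(x)g_w(y)/(\sigma^2t)$ and \eqref{gaps}.

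For the second part, let $g_w=h_w+z_i-z_j$ attain $g=g(x)$. Put $s=y_i-x_i$, $s'=y_j-x_j$ and $g'=g_w(y)=g+s-s'$. Exchanging the steps of the two coordinates up to the first hit shows that the lattice bridge hits $w$ with probability
\begin{equation}\label{reflect}
 \binom m{s+g}\binom m{s'-g}\Big/\left[\binom ms\binom m{s'}\right].
\end{equation}
Since $g\ge1$, the claim is trivial unless $g\le\sqrt m$ and $\Lambda\le c\sqrt m$ with a small $c$. In that case \eqref{reflect} equals
\[
 \prod_{a=1}^g\Bigl(1-\frac{g'}{s+a}\Bigr)\Bigl(1-\frac{g'}{m-s'+a}\Bigr)\ge1-\frac{Cgg'}m,
\]
and $g'\le3\Lambda\sqrt m$.

For (c), replace $y$ by $y-tp\eins$ and put $t'=t/\Lambda^2\le t/4$. On $[0,t']$ the bridge has a density with respect to the law of $x+W$, where $W$ is a Brownian motion with variance parameter $\sigma^2$. This density is at most
\[
 (1-t'/t)^{-d/2}\exp\bigl\{\langle y-x,W(t')\rangle/(\sigma^2(t-t'))\bigr\},
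\]
so its $L^{16}$-norm is at most $C$. Keep only the two walls nearest to $x$, and enlarge the smaller gap to $\rho=\rho(x)$. These walls bound a slab or a wedge of angle $\pi/3$, $\pi/2$ or $2\pi/3$. By Spitzer's theorem \cite{Spitzer}, the exit time of planar Brownian motion from a wedge of angle $\beta$ has finite moments of all orders below $\pi/(2\beta)$. Thus the moment of order $2/3$ is finite in all four cases. By scaling and Markov's inequality, $x+W$ survives until $t'$ with probability at most $C(\rho/\sqrt{t'})^{4/3}$. H\"older's inequality gives (c), since $\frac43\cdot\frac{15}{16}=\frac54$.
\end{proof}

The next lemma shows that derivatives of $Q$ become large only near the edges of $D$.

\begin{lemma}\label{deriv}
$Q_t(x,y)$ extends smoothly, with value $0$, to the points $x\in\partial D$ with $\rho(x)>0$. Let $\ell=\min(\rho(x),\sqrt t)$, and let $\partial$ be a partial derivative in $(t,x)$ of order $j\in\{1,\dots,4\}$, where $\partial_t$ counts twice. Then
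\begin{equation}\label{derivbound}
 |\partial Q_t(x,y)|\lesssim N_j:=\ell^{-j}(\ell/\sqrt t)^{5/4}(1+g(y)/\sqrt t)^{-7}.
\end{equation}
The same bound holds for derivatives in $(x,y)$, with $\ell=\min(\rho(x),\rho(y),\sqrt t)$.
\end{lemma}

\begin{proof}
We need interior estimates that are polynomial in $d$, and obtain them by the usual barrier argument, cf.\ \cite[Section~3.4]{GT}. Suppose that $\partial_tV=\beta\Delta V$ and $|V|\le1$ on the cylinder $\{t_0-R^2\le t\le t_0,\ |z|\le R\}$. By the maximum principle, on the half $z_1\ge0$ the part of $V$ that is odd in $z_1$ is bounded in modulus by the solution
\[
 R^{-2}\{|z|^2+t_0-t+bz_1(R-z_1)\},\qquad b=d+1/(2\beta).
\]
Hence $|\partial_1V(t_0,0)|\le b/R$. By iteration on smaller cylinders and the equation, derivatives of order $j\le4$ at $(t_0,0)$ are at most $Cd^AR^{-j}$.

Fix $(t_0,x_0,y)$, let $\Lambda$ and $\ell$ refer to this point, and take the cylinder around $(t_0,x_0)$ with $R=\ell/(4\Lambda)$. Let $\phi$ be the $N(0,\sigma^2tI)$ density at $y-x-t_0p\eins$. On the cylinder, $\phi$ and $\Lambda$ vary by bounded factors, and the derivatives of $1/\phi$ of order $j$ are $\lesssim R^{-j}/\phi$. The function $P=\phi\,Q_t(x,y)$ is the transition density, from $x$ to $y-t_0p\eins$, of Brownian motion killed on $\partial D$. It solves $\partial_tP=\frac{\sigma^2}2\Delta_xP$ and vanishes continuously on the walls.

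The ball $|x-x_0|\le R$ meets at most one wall. By odd reflection, $P$ extends to a solution on the whole cylinder, and by Lemma~\ref{size}(c) its modulus is $\lesssim\phi\,(\ell/\sqrt{t_0})^{5/4}$. The interior estimate and Leibniz' rule give \eqref{derivbound} if $g(x_0)\le\sqrt{t_0}$. Otherwise the ball meets no wall and $\ell=\sqrt{t_0}$. Then we apply the same argument to $\phi-P$, using Lemma~\ref{size}(a).

For the last assertion, use a product of two balls, reflect in $x$ and in $y$ separately, and note that $\partial_tP=\frac{\sigma^2}4(\Delta_x+\Delta_y)P$.
\end{proof}

Since $g\le\rho$, the derivatives in $(x,y)$ satisfy, with $g=\min(g(x),g(y))$,
\begin{equation}\label{hess}
 |\nabla Q_t|\lesssim t^{-1/2}(1+g/\sqrt t)^{-7},\qquad |\nabla^2Q_t|\lesssim t^{-1}\psi(g/\sqrt t).
\end{equation}

\subsection{Comparison of the two bridges}

\begin{proposition}\label{bridge}
For $1\le m\le M$ and $g=\min(g(x),g(y))$,
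\[
 |\hat Q_m(x,y)-Q_m(x,y)|\lesssim\Gamma m^{-1}\psi(g/\sqrt m).
\]
\end{proposition}

\begin{proof}
By time reversal we may assume that $g=g(x)\le g(y)$. Let $X_0,\dots,X_m$ be the lattice bridge and $\mathcal A_i=\{X_0,\dots,X_i\in D\}$. We always write $t=m-i$. Given $X_i=z$, the next step $\xi$ has independent Bernoulli coordinates with mean vector $(y-z)/t$. Put $H_t(z)=Q_t(z,y)$ on $D$, $H_t=0$ outside $D$, and $H_0(y)=1$. Telescoping gives
\begin{equation}\label{tele}
 \hat Q_m-Q_m=\sum_{i=0}^{m-1}\E[\mathcal E_t(X_i);\mathcal A_i],\qquad
 \mathcal E_t(z)=\E H_{t-1}(z+\xi)-H_t(z).
\end{equation}

{\em Step 1: one step of the bridge.} We claim that for $z\in D$, with $\Lambda=\Lambda_t(z,y)$,
\begin{equation}\label{onestep}
 |\mathcal E_t(z)|\lesssim\Gamma t^{-2}\bigl(1+\sqrt t/\rho(z)\bigr)^{11/4}\bigl(1+g(y)/\sqrt t\bigr)^{-7}.
\end{equation}
For $t=1$ this is Lemma~\ref{size}(a). If $t\ge2$ and $\rho(z)=1$, both terms of $\mathcal E_t(z)$ are $\lesssim t^{-5/8}$ by Lemma~\ref{size}(c), which suffices by \eqref{gaps}.

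Now let $t\ge2$ and $\rho(z)\ge2$. The gaps of $z$ are positive integers and change by at most one in a step. Hence the segment from $z$ to $z+\xi$ lies in the closure of $D$, and $\rho\ge\rho(z)/2$ on it. This is where the integer limits are essential. We may therefore use Taylor's formula and Lemma~\ref{deriv}.

As $H$ is constant in the direction $\eins$, we can replace $\xi$ by $\zeta=\xi-p\eins$. Its mean $v$ satisfies $|v|\le\Lambda/\sqrt t$, and
\[
 \E\zeta_a\zeta_b=\sigma^2\delta_{ab}+O(|1-2p||v|+|v|^2),\qquad
 \E\zeta_a\zeta_b\zeta_{b'}=O(|1-2p|+|v|).
\]
Expand $H_{t-1}$ to third order in space, and then expand the resulting terms in time. This gives
\[
 \Bigl|\mathcal E_t(z)+\partial_tH-v\cdot\nabla H-\tfrac{\sigma^2}2\Delta H\Bigr|
 \lesssim N_4+\bigl(|1-2p|+t^{-1/2}\bigr)\bigl(N_3+t^{-1/2}N_2\bigr),
\]
with all terms evaluated at $(t,z)$. The derivatives on the left cancel by the backward equation $\partial_tH=\frac{\sigma^2}2\Delta H+t^{-1}(y-z)\cdot\nabla H$ of the bridge. Since $N_j\le t^{(4-j)/2}N_4$ and $t\le M$, the right side is at most $C\Gamma N_4$. This proves \eqref{onestep}.

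{\em Step 2: the bridge is rarely near an edge.} Fix $i$. Let $\Lambda'$ be the largest of the values $\Lambda_{j'-j}(X_j,X_{j'})$ for $j<j'$ in $\{0,\trunc{i/2},i,m\}$, and write $\lesssim'$ for bounds up to a factor $C(\Lambda')^A$. The increments of each coordinate are hypergeometric. By Hoeffding's inequality for sampling without replacement \cite{Hoeff}, every fixed moment of $\Lambda'$ is $\lesssim1$.

For $i\ge1$, each coordinate of $X_i$ has point probabilities $\lesssim(i\wedge t)^{-1/2}$. This follows from Stirling's formula if $\Lambda\le c\sqrt m$ and is trivial otherwise. Consequently,
\[
 \PP(X_i\in D,\ \rho(X_i)\le\theta)\lesssim\theta^2/(i\wedge t),\qquad\theta>0 .
\]
Indeed, the event requires two gaps in $\{1,\dots,\trunc\theta\}$. If the two walls are not opposite, each involves a coordinate that the other does not, and we condition on the remaining coordinates. If they are opposite, then $2\theta\ge\sqrt M/K$ and the bound is trivial. Write $\rho=\rho(X_i)$. Since $7/4<2$, H\"older's inequality yields, for every fixed $A$ and also for $i=0$,
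\begin{equation}\label{edge}
 \E\bigl[(\Lambda')^A\bigl(1+\sqrt{i\wedge t}/\rho\bigr)^{7/4};X_i\in D\bigr]\lesssim1 .
\end{equation}

{\em Step 3: the terms with $i\le m/2$.} Lemma~\ref{size}(b), applied at the end point $X_i$, gives $\PP(\mathcal A_i\mid X_i)\lesssim'(1+\sqrt i/\rho)^{-1}$. By \eqref{gaps} we have $g+\sqrt i\lesssim'\rho+\sqrt i$, so that
\[
 \rho^{-11/4}\,\PP(\mathcal A_i\mid X_i)\lesssim'(g+\sqrt i)^{-11/4}(1+\sqrt i/\rho)^{7/4}.
\]
Also $\sum_{i\ge0}(g+\sqrt i)^{-11/4}\le Cg^{-3/4}$. By \eqref{onestep} and \eqref{edge}, the contribution of these terms to \eqref{tele} is
\[
 \lesssim\Gamma m^{-2}(1+g/\sqrt m)^{-7}\bigl(m+m^{11/8}g^{-3/4}\bigr)\le2\Gamma m^{-1}\psi(g/\sqrt m).
\]

{\em Step 4: the terms with $m/2<i<m$.} Apply Lemma~\ref{size}(b) at both ends of $[0,i]$ to get
\[
 \PP(\mathcal A_i\mid X_{\trunc{i/2}},X_i)\lesssim' g\cdot g(X_i)/m .
\]
Moreover, $(1+\sqrt t/\rho)\,g(X_i)\le g(X_i)+\sqrt t\lesssim' g(y)+\sqrt t$. By \eqref{onestep} and \eqref{edge}, the $i$th term is
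\[
 \lesssim\Gamma\frac gm\,t^{-3/2}\bigl(1+g(y)/\sqrt t\bigr)^{-6}
 \le\Gamma\frac gm\,\bigl(g(y)+\sqrt t\bigr)^{-3}(1+g/\sqrt m)^{-3}.
\]
Finally, $\sum_{t\ge1}(g(y)+\sqrt t)^{-3}\le C/g(y)\le C/g$ and $(1+\theta)^{-3}\le\psi(\theta)$.
\end{proof}

The end points of the bridges will be compared by means of the following lemma.

\begin{lemma}\label{swap}
Let $1\le m\le M$ and $|\mu-p|\le K/\sqrt M$. Let $\xi$ be binomial $(m,\mu)$, let $\gamma$ be $N(m\mu,m\sigma^2)$, and let $\zeta$ have the Laplace density $\omega(s)=(2\sqrt m)^{-1}e^{-|s-m\mu|/\sqrt m}$. Then $\PP(\xi=s)\le C\omega(s)$. If $F\in C^2(\R)$ and $F''$ grows at most polynomially, then
\[
 |\E F(\xi)-\E F(\gamma)|\le C\Gamma\,\E|F''(\zeta)| .
\]
\end{lemma}

\begin{proof}
Since the means agree, $\E F(\xi)-\E F(\gamma)=\int F''(s)U(s)\,ds$, where $U(s)=\E(\xi-s)^+-\E(\gamma-s)^+$. We show that $|U|\le C\Gamma\omega$. The same identity for exponentials gives
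\[
 \int e^{z(s-m\mu)}U(s)\,ds=\frac{\phi_1(z)^m-\phi_2(z)^m}{z^2},
\]
where $\phi_1(z)=e^{-\mu z}(1-\mu+\mu e^z)$ and $\phi_2(z)=e^{\sigma^2z^2/2}$. Take $z=\pm m^{-1/2}+\mathrm i\theta$. For $|\theta|\le\pi$, both $|\phi_1|$ and $|\phi_2|$ are at most $e^{C/m-c\theta^2}$. Fourier inversion of $\phi_1^m$ gives the bound on $\PP(\xi=s)$.

The second moments of the two centered one-step laws differ by $O(\Gamma/M)$ and the third moments by $O(\Gamma/\sqrt M)$. As $|z|\ge M^{-1/2}$, we get $|\phi_1-\phi_2|\le C\Gamma|z|^4$ for $|\theta|\le\pi$. Therefore
\[
 \int_{-\pi}^\pi\frac{|\phi_1^m-\phi_2^m|}{|z|^2}\,d\theta\le C\Gamma\int m|z|^2e^{-cm\theta^2}d\theta\le\frac{C\Gamma}{\sqrt m}.
\]
The range $|\theta|>\pi$ contributes at most $Cm^{-1/2}\sum_{j\ge1}j^{-2}$, because $|\phi_1|$ is $2\pi$-periodic in $\theta$ and $|\phi_2|^m$ has Gaussian decay. Inversion gives $e^{\pm(s-m\mu)/\sqrt m}|U(s)|\le C\Gamma/\sqrt m$.
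\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{scheme}}

We work with a scheme. Fix $n$ as in Theorem~\ref{scheme} and discard the charts with $a_r>n$.

\medskip
{\em Step 1: reduction to bridges.} Cut $[-KM,n]$ at all integers that are congruent modulo $M$ to $0$, to $n$, to a change-point, or to a finite end point of some $I_r$. There are at most $3K+2$ such residues, hence $d_0\le C(1+n/M)$ {\em pieces}. Let $m_j$ be the length of the $j$th piece and $s_j$ the sum of its observations, the right end point being excluded. The $s_j$ are independent and binomial. The increments $\gamma_j$ of $G$ over the pieces are the corresponding normal variables of Lemma~\ref{swap}.

At a cut point in $I_r$, the count of chart $r$ is a sum of some of the $s_j$. We call $u_r$ minus this count, and the count minus a finite $l_r$, {\em margins}. They are affine functions of $s\in\R^{d_0}$, and there are at most $Cd_0$ of them. From now on $g=g(s)$ is the smallest margin, and $\Omega=\{g>0\}$.

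Pieces that differ by a multiple of $M$ form a {\em class}. Regard the cumulative sum of the observations along the $i$th piece of a class as the $i$th coordinate $z_i$ of one process. Given $s$, this process is a lattice bridge whose end points are linear in $s$, and different classes are independent. Each $I_r\cap[0,n]$ is a non-empty union of pieces. Thus $S>n$ holds exactly when, in every class, $l_r<z_i-z_{i-r}<u_r$ for all $i$ and $r$ such that the $i$th piece lies in $I_r$. These conditions define an admissible polyhedron. The same description applies to $G$, with Brownian bridges.

Number the classes that carry at least one condition by $\kappa=1,\dots,\nu$, so that their lengths satisfy $\lambda_1\le\dots\le\lambda_\nu$. We obtain
\begin{equation}\label{repr}
 \PP(S>n)=\E\hat f(s),\qquad\PP(T>n)=\E f(\gamma),\qquad
 \hat f=\prod_\kappa\hat Q^\kappa,\quad f=\prod_\kappa Q^\kappa .
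\end{equation}
Here $\hat Q^\kappa$ and $Q^\kappa$ are the survival probabilities of class $\kappa$, and $\hat f=f=0$ outside $\Omega$. The symbol $\lesssim$ now refers to
\[
 \Lambda=\sum_{j=1}^{d_0}(1+|\bar s_j|),\qquad\bar s_j=(s_j-m_jp)/\sqrt{m_j},
\]
which dominates the value of $\Lambda$ for each class.

\medskip
{\em Step 2: short pieces.} Let $L$ be the largest number such that every $I_r\cap[0,n]$ contains a piece of length at least $L$. By (S),
\begin{equation}\label{L}
 L\ge c\min(M,n-a(n)).
\end{equation}
Let $s\in\Omega$. Let $g_\kappa\ge g$ be the smallest gap at the two end points of the bridge of class $\kappa$, and put $h_\kappa=\min(1,g_\kappa/\sqrt{\lambda_\kappa})$. By Lemma~\ref{size}(b), both $Q^\kappa$ and $\hat Q^\kappa$ are $\lesssim h_\kappa$. With $\lambda_0=0$ we claim that
\begin{equation}\label{longer}
 \prod_{\kappa'>\kappa}h_{\kappa'}\lesssim(g+\sqrt{\lambda_\kappa})/\sqrt L,\qquad0\le\kappa\le\nu .
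\end{equation}
We use downward induction. The claim is trivial if $\lambda_\kappa\ge L$, in particular for $\kappa=\nu$. Otherwise, let the margin $g$ belong to chart $r$ and the cut point $t$. Then $I_r\cap[0,n]$ contains a piece whose class $\kappa'$ exceeds $\kappa$. Take one nearest to $t$. The pieces in between have length at most $\lambda_\kappa$, and across each of them the margin changes by at most $\Lambda\sqrt{\lambda_\kappa}$. Hence $g_{\kappa'}\lesssim\theta:=g+\sqrt{\lambda_\kappa}$. By the induction hypothesis, the product in \eqref{longer} is
\[
 \lesssim\min(1,\theta/\sqrt{\lambda_{\kappa'}})\,(g+\sqrt{\lambda_{\kappa'}})/\sqrt L\le2\theta/\sqrt L,
\]
which proves the claim.

Define
\[
 \Psi_0(\theta)=\sum_{\kappa=1}^\nu\lambda_\kappa^{-1}(\theta+\sqrt{\lambda_\kappa})\,\psi(\theta/\sqrt{\lambda_\kappa}).
\]
This function is decreasing, and $\int_0^\infty\Psi_0\le C$ however short the pieces are. On $\Omega$ we have
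\begin{equation}\label{fbounds}
 f\lesssim\frac g{\sqrt L},\qquad|\nabla f|\lesssim\frac1{\sqrt L},\qquad
 |\nabla^2f|\lesssim\frac{\Psi_0(g)}{\sqrt L},\qquad|\hat f-f|\lesssim\frac{\Gamma\Psi_0(g)}{\sqrt L}.
\end{equation}
The first bound is \eqref{longer} with $\kappa=0$. For the others, use the product rule or replace one factor at a time. The chain rule costs only powers of $d_0$. Bound the affected factor $\kappa$ by \eqref{hess} or Proposition~\ref{bridge}, with $g_\kappa$ lowered to $g$. Bound the later factors by \eqref{longer} and the earlier ones by $1$. For a term $\nabla Q^\kappa\otimes\nabla Q^{\kappa'}$ with $\kappa<\kappa'$, apply \eqref{longer} at $\kappa'$. This leaves $(\lambda_\kappa L)^{-1/2}(1+g/\sqrt{\lambda_\kappa})^{-7}\le\Psi_0(g)/\sqrt L$.

\medskip
{\em Step 3: averaging.} Suppose that the $s_j$ are independent, that each has one of the three laws of Lemma~\ref{swap} for its piece, and that at most one is Laplace. We claim that for fixed $A\ge1$ and every non-increasing $\Psi\ge0$,
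\begin{equation}\label{average}
 \E[\Lambda^A\Psi(g);\Omega]\le CM^{-1/2}e^{-cn/M}\int_0^\infty\Psi(\theta)\,d\theta .
\end{equation}
It suffices to treat $\Psi=\eins_{(0,\theta]}$. Powers of $d_0$ are absorbed by the exponential. So we may fix one margin $Y$ and one index $j$, and estimate $\E[(1+|\bar s_j|)^A;\,0<Y\le\theta,\,\Omega]$.

All three laws, also when weighted by $(1+|\bar s|)^A$, have densities at most $Cm^{-1/2}e^{-|\bar s|/2}$ with respect to counting or Lebesgue measure. The window of $Y$ contains a piece of length at least $cM$. It follows that
\[
 \E[(1+|\bar s_j|)^A;\,0<Y\le\theta]\le C\theta/\sqrt M .
\]
Indeed, if the long piece has a continuous law, we condition on all other pieces. We do the same if the whole window is binomial, in which case $Y$ is an integer. In the remaining case, the sum of the long binomial piece and a continuous piece of the window has a weighted Lebesgue density at most $C/\sqrt M$.

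Now consider the disjoint windows of chart $r_0$ that end at the times $KM,2KM,\dots\le n$. All but at most four of them avoid the window of $Y$, the piece $j$ and the Laplace piece. On $\Omega$ each of their counts is below $u_{r_0}$. By (C), (S) and the Berry--Esseen theorem, each of these independent events has probability at most $1-c$. This proves \eqref{average}. The same windows show that
\begin{equation}\label{tail}
 \PP(T>t)\le Ce^{-ct/M},\qquad t\ge0 .
\end{equation}

\medskip
{\em Step 4: the distribution function.} For binomial $s$, \eqref{fbounds} and \eqref{average} give
\begin{equation}\label{error}
 |\E\hat f(s)-\E f(s)|\le C\Gamma(ML)^{-1/2}e^{-cn/M}.
\end{equation}
To compare $\E f(s)$ with $\E f(\gamma)$, we remove the kinks of $f$ on $\partial\Omega$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. Put $f_\ve=f\prod_Y\chi(Y/\ve)$, where $Y$ runs through the margins. Then $f_\ve$ is smooth on $\R^{d_0}$ and vanishes for $g\le\ve/2$. By \eqref{fbounds},
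\[
 |\partial_j^2f_\ve|\lesssim L^{-1/2}\bigl\{\Psi_0(g)+\ve^{-1}\eins(g\le\ve)\bigr\}\quad\text{on }\Omega .
\]
The expression in braces is non-increasing in $g$, and its integral is bounded uniformly in $\ve$. Replace the $s_j$ by the $\gamma_j$ one at a time. By Lemma~\ref{swap} and \eqref{average}, each of the $d_0$ replacements changes $\E f_\ve$ by at most the right side of \eqref{error}. Letting $\ve\to0$ and using \eqref{repr}, we arrive at
\[
 |\PP(S>n)-\PP(T>n)|\le C\Gamma(ML)^{-1/2}e^{-cn/M}.
\]
By \eqref{L}, after decreasing $c$, we may replace $L$ by $n-a(n)$. This is the bound of Theorem~\ref{scheme}. The choice $\mathcal R=\{1\}$, $I_1=[0,\infty)$ gives \eqref{mainbound} for $n\ge1$. For $n=0$ it follows from the Berry--Esseen theorem, since $J_0$ has variance $M\sigma^2(1+O(M^{-1/2}))$.

\medskip
{\em Step 5: coupling and moments.} We have $\PP(\lceil T\rceil>n)=\PP(T>n)$. Under the quantile coupling of $S$ and $T$, therefore,
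\[
 \E|S-T|\le1+\sum_{n\ge0}|\PP(S>n)-\PP(T>n)|\le C\Gamma .
\]
Here the terms with $n<\min_ra_r$ vanish, and the at most $K$ terms with $n\in\{a_r\}$ are bounded by one. Inserting the weights $(n+1)^\alpha-n^\alpha$ gives $|\E S^\alpha-\E\lceil T\rceil^\alpha|\le C_\alpha\Gamma M^{\alpha-1}$. Finally, $\E\lceil T\rceil^\alpha-\E T^\alpha\le C_\alpha M^{\alpha-1}$ by \eqref{tail}. \qed

\subsection{Proof of Theorem \ref{sharp}}

(i) Let $\xi$ be binomial $(M,p)$ and $b_j=\PP(\xi=j)$. Conditioning on $J_0$ and $J_M$ and using \eqref{reflect} gives the known two-block formula, cf.\ \cite{Naus},
\[
 \PP(S>M)=\sum_{s,s'<u}(b_sb_{s'}-b_ub_{s+s'-u})
 =\Bigl(\PP(\xi<u)+\frac{b_u}2\Bigr)^2-\frac{b_u^2}4-b_u\,\E(u-\xi)^+ .
\]
By de Moivre's identity, $\E(u-\xi)^+=(u-Mp)\PP(\xi<u)+u(1-p)b_u$. Slepian's formula \cite{Sl61,Shepp} reads
\[
 \PP(T>M)=\Phi(k_+)^2-\varphi(k_+)\{k_+\Phi(k_+)+\varphi(k_+)\}.
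\]
Here $k_+=O(M^{-1/2})$, so the lattice Edgeworth expansions \cite{Petrov} give
\[
 b_u=\frac{\varphi(k_+)}{\sigma\sqrt M}\bigl(1+O(M^{-1})\bigr),\qquad
 \PP(\xi<u)+\frac{b_u}2=\Phi(k_+)+\frac{1-2p}{6\sigma\sqrt{2\pi M}}+O(M^{-1}).
\]
The first claim follows.

For $p=1/2$ and even $M$, the two probabilities are exactly $\frac14-\frac{M+1}4b_u^2$ and $\frac14-\frac1{2\pi}$. Stirling's formula gives $b_u^2=\frac2{\pi M}(1-\frac1{2M}+O(M^{-2}))$, and the second claim follows. In this case the law of $\tau$ does not depend on $M$ and has a density on $(0,1)$, see \cite{Sl61}. On $\{0<\tau<1\}$ the fractional part of $M\tau$ is therefore asymptotically uniform. Since $S$ is an integer, $\liminf\E|S-T|\ge\PP(0<\tau<1)/4>0$.

\medskip
(ii) Let $F_t(h)$ be the probability that $B(s)-B(s-1)+\delta(s)<h$ for all $s\in[0,t]$. Then
\[
 \E(T-T^\circ)=M\int_0^\infty\{F_t(k_+)-F_t(k)\}\,dt,\qquad k_+-k=\frac{u-\UCL}{\sigma\sqrt M}\le1 .
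\]
By the log-concavity of Gaussian measures \cite{Prekopa}, $\log F_t$ is concave. Recall that $|\delta|\le K/\sigma$. For $|h-k|\le1$ we have $e^{-C(1+t)}\le F_t(h)\le Ce^{-ct}$. The upper bound is obtained as \eqref{tail}. The lower bound follows from Slepian's inequality \cite{Sl62}, applied to unit intervals, because the covariances are non-negative. Concavity now gives
\[
 F_t(k_+)-F_t(k)\le F_t(k_+)\,(k_+-k)\log\frac{F_t(k)}{F_t(k-1)}\le C(k_+-k)(1+t)e^{-ct},
\]
which proves the upper estimate.

For the lower estimate, note that $F_t(k)\le\theta:=\Phi(k+K/\sigma)<1$. Choose a constant $k'>k+1$ with $F_1(k')\ge\sqrt\theta$. For $t\le1$, concavity gives
\[
 F_t(k_+)-F_t(k)\ge F_t(k)\,\frac{k_+-k}{k'-k}\,\log\frac{F_t(k')}{F_t(k)}\ge c\,(k_+-k).
\]
Integration over $[0,1]$ completes the proof. \qed

\end{document}
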